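\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sv}[1]{[\![#1]\!]}

\title{Changing the Hurst Parameter of a Fractional Market using Stochastic Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log price $\int\sigma\,dB^H$, where $B^H$ is a fractional Brownian motion and $\sigma$ is positive, continuous and adapted, is usually expected to inherit the Hurst parameter $H$. It is shown that it can be exactly a fractional Brownian motion with a different parameter $K$, and all possible pairs $(H,K)$ are found. If the Riemann sums must converge along all deterministic partitions, a change is possible precisely when $H$ and $K$ both exceed $\frac12$. If only equidistant partitions are used and $H\ne\frac12$, every continuous adapted process starting at zero is such an integral. In both cases $\sigma$ can be arbitrarily close to $1$ in the $(1-H)$-H\"older norm. A modulus of continuity $w$ for $\sigma$ rules this out, and makes the wavelet scale spectrum robust, if and only if $\int_0^1w(h)h^{H-2}dh<\infty$. Finally, if the sums converge along all stopping time partitions, then $H$ can be recovered from the path with no assumption on $\sigma$ beyond continuity.
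\end{abstract}
\footnotetext[1]{\textbf{Key Words:} Fractional Brownian motion, stochastic volatility, identifiability, scale spectrum, forward integral, integral representation}

\section{Introduction}

A standard way to combine long range dependence with a changing level of market activity is to model the detrended log price by
\begin{equation}\label{model}
Y_t=\int_0^t\sigma_s\,dB^H_s ,
\end{equation}
where $B^H$ is a fractional Brownian motion (fBm). The Hurst parameter $H$ is meant to describe the memory of the returns, and $\sigma$ is meant to absorb seasonality and volatility clustering. Neither $B^H$ nor $\sigma$ is observed. An exponent measured on $Y$ therefore estimates $H$ only if the volatility cannot alter that exponent.

Bayraktar, Poor and Sircar \cite{bps} addressed this point in their wavelet study of the S\&P 500 index. They define (\ref{model}) as a limit in probability of Riemann sums. Their Theorem 2.2 asserts that the scale spectrum of $Y$ has exponent $2H+1$ when $\sigma$ is H\"older continuous of some order greater than $1-H$. Corcuera, Nualart and Woerner \cite{cnw} obtained the limits of the power variations when $\sigma$ has finite $q$-variation with $q<1/(1-H)$. See Liu and Wang \cite{lw} for processes controlled by fBm. The hypotheses of \cite{bps} and \cite{cnw} are those of Young's integration theory \cite{young36}. But the integral exists for many rougher integrands, as shown by Yaskov \cite{yaskov}, Matsuda and Perkowski \cite{mp}, and da Costa, Ohashi and Russo \cite{cor}. It is thus unclear whether the regularity of $\sigma$ serves only to construct the integral, or whether it is also what preserves $H$.

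Here we ask the question in its strongest form. Suppose that $\sigma$ is positive, continuous and adapted, and that the integral exists. Can $Y$ be an fBm with a Hurst parameter other than $H$? If it can, no estimator whatever is robust to the volatility. We give a complete answer.

\subsection{Three Notions of Integral}

We work on $[0,1]$ with a filtration $(\cF_t)$ satisfying the usual conditions. The process $B=B^H$, $0<H<1$, is adapted, continuous, centered and Gaussian, with $B_0=0$ and $\EE\{(B_t-B_s)^2\}=|t-s|^{2H}$. For a partition $\pi:0=T_0\le\dots\le T_m=1$, put
\[
I^\pi_t=\sum_i\sigma_{T_i}(B_{T_{i+1}\wedge t}-B_{T_i\wedge t}),\qquad
|\pi|=\operatorname{ess\,sup}\max_i(T_{i+1}-T_i).
\]
Let $\sigma$ and $Y$ be continuous and adapted. We say that $Y=\int\sigma\,dB$ in the sense (E), (D) or (S) if $\sup_t|I^\pi_t-Y_t|\to0$ in probability as $|\pi|\to0$ through, respectively,
\begin{itemize}
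\item[(E)] the equidistant partitions;
\item[(D)] all deterministic partitions;
\item[(S)] all partitions by stopping times.
\end{itemize}
The definition in \cite{bps} corresponds to (D) when its partitions are read as deterministic, as they are in \cite{mp}. It corresponds to (S) when stopping times are admitted, as in semimartingale theory \cite{protter}. It asks for convergence only at each fixed time, but this changes none of our conclusions (Remark \ref{fixed}).

A \emph{modulus} is a continuous, nondecreasing, concave function $w$ on $[0,1]$ with $w(0)=0$. We write $f\in C^w$ if $|f_t-f_s|\le Lw(|t-s|)$ for some $L<\infty$.

\begin{theorem}\label{main}
Let $H,K\in(0,1)$, and let $(\cF_t)$ be the augmented filtration of $B^H$. There is a strictly positive, continuous, adapted $\sigma$ for which $\int\sigma\,dB^H$ exists and is an fBm with Hurst parameter $K$
\begin{itemize}
\item in the sense (E), if and only if $K=H$ or $H\ne\frac12$;
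\item in the sense (D), if and only if $K=H$ or $\min(H,K)>\frac12$;
\item in the sense (S), if and only if $K=H$.
\end{itemize}
In each possible case with $K\ne H$, and for each modulus $w$, the process $\sigma$ can be chosen with paths in $C^w$ if and only if
\begin{equation}\label{div}
\int_0^1w(h)\,h^{H-2}\,dh=\infty .
\end{equation}
\end{theorem}

Thus the robustness theorem of \cite{bps} fails completely at the H\"older order $1-H$. For a modulus behaving like $h^{1-H}(\log(1/h))^{-a}$ near zero, robustness holds exactly when $a>1$. Theorem \ref{main} follows from three more general results: a representation theorem (Theorem \ref{rep}), a limit theorem for the scale spectrum (Theorem \ref{dini}), and a variation formula for integrands that are merely continuous (Theorem \ref{stop}).

\subsection{Arbitrage and Integral Representations}

The closest earlier results concern the terminal value of the integral. Following Dudley's theorem for Brownian motion \cite{dudley}, Mishura, Shevchenko and Valkeila \cite{msv} showed for $H>\frac12$ that the final value of any adapted H\"older process equals $\int_0^1\sigma\,dB^H$ for some adapted $\sigma$. Shevchenko and Viitasaari \cite{sv} made the integrand continuous on $[0,1)$, and Shalaiko and Shevchenko \cite{ss} weakened the H\"older assumption. These papers use pathwise fractional integrals, and their integrands work increasingly hard as one fixed date approaches. We prescribe the integral at all dates simultaneously, with an integrand that is almost constant. For the Wick type integral, by contrast, an adapted integrand is determined by the terminal value (Bender \cite{bender}).

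Several ideas are borrowed. Our basic perturbation bets on the correlation between consecutive increments, which is the source of the arbitrages of Rogers \cite{rogers} (see also Cheridito \cite{cher}). Removing an error by adding faster and smaller oscillations is the scheme of Nash \cite{nash}. Series criteria for Stieltjes integrals go back to Young \cite{young38}. In Section 4 we use the iteration of John and Nirenberg \cite{jn}, and we bound the number of level crossings by a trading argument, in the spirit of Vovk \cite{vovk}.

\subsection{Notation and Standard Facts}

We write $Z^*=\sup_t|Z_t|$, $\|\xi\|_0=\EE\{1\wedge|\xi|\}$, $\|\xi\|_2=\EE\{\xi^2\}^{1/2}$ and $\delta_k=2^{-k}$. Constants $C$ are deterministic and may change from line to line. For deterministic step functions,
\begin{equation}\label{cov}
\EE\Big\{\int\theta\,dB\int\tilde\theta\,dB\Big\}=H(2H-1)\iint\theta_x\tilde\theta_y|x-y|^{2H-2}\,dx\,dy ,
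\end{equation}
provided that $H>\frac12$ or that the supports are disjoint. If a continuous centered Gaussian process has increments of variance at most $|t-s|^{2H}$, then its oscillation over an interval of length $\delta$ has $L^2$ norm at most $C\delta^H$, by Kolmogorov's criterion.

Piecewise Lipschitz functions are integrated against continuous functions pathwise. Integration by parts, associativity and Fubini's theorem for these integrals follow by uniform approximation of the integrator by smooth functions. In particular,
\begin{equation}\label{lip}
\Big|\int_s^t(f_x-f_s)\,dB_x\Big|\le\Lip(f)\int_s^t|B_t-B_x|\,dx .
\end{equation}
When $Y$ and $\sigma$ are given, the one-step error is denoted by
\[
r(s,t)=Y_t-Y_s-\sigma_s(B_t-B_s).
\]

Section 2 constructs the volatilities that change the Hurst parameter. Section 3 shows that they cannot be made more regular. Section 4 treats stopping time partitions and completes the proof of Theorem \ref{main}. Three elementary lemmas are left to the Appendix.

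\section{Volatilities that Change the Hurst Parameter}

Let $\cL$ be the space of adapted processes $b$ with Lipschitz paths for which
\[
|b|_{\cL}=\operatorname{ess\,sup}\max(b^*,\Lip(b))<\infty .
\]
We perturb an arbitrary $g\in\cL$, for instance a constant or an intraday seasonal profile. The targets in the sense (D) will be built from continuous adapted processes $Z$ satisfying, for some $K\in(\frac12,1)$,
\begin{equation}\label{kernel}
\EE\{Z_sZ_t\}=\int_0^s\!\!\int_0^t\kappa(x,y)\,dy\,dx,\qquad|\kappa(x,y)|\le C|x-y|^{2K-2}.
\end{equation}
Every adapted fBm with parameter above $\frac12$ has this property.

\begin{theorem}\label{rep}
Let $H\ne\frac12$, let $g\in\cL$, and let $w$ be a modulus satisfying (\ref{div}). Let $Y$ be any continuous adapted process with $Y_0=0$.

(i) There is a continuous adapted $\sigma$ with $\sigma_0=g_0$ and
\begin{equation}\label{mod}
|(\sigma-g)_t-(\sigma-g)_s|\le w(|t-s|),\qquad s,t\in[0,1],
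\end{equation}
such that $Y=\int\sigma\,dB$ in the sense (E). Moreover $Y$ is the forward integral of Russo and Vallois \cite{rv}, that is,
\begin{equation}\label{forward}
\sup_t\Big|\frac1h\int_0^t\sigma_s(B_{(s+h)\wedge1}-B_s)\,ds-Y_t\Big|\to0\quad\text{in probability as }h\to0 .
\end{equation}

(ii) Suppose that $H>\frac12$ and $Y_t=Z_t+\int_0^tf_s\,ds$, where $Z$ satisfies (\ref{kernel}) and $f$ is progressively measurable with integrable paths. Then $\sigma$ can be chosen so that, in addition, $Y=\int\sigma\,dB$ in the sense (D).
\end{theorem}

One may take $g=1$ and $w(h)=\varepsilon h^{1-H}$, so that $|\sigma-1|\le\varepsilon$. Part (i) then gives a standard Brownian motion as a forward integral against $B^H$. Part (ii) gives an integrand close to $1$ whose Riemann sums tend to zero along every sequence of deterministic partitions with vanishing mesh.

The two parts are proved together. In case (i), let $\Theta$ be the set of constants in $[-1,1]$. In case (ii), let $\Theta$ be the set of deterministic step functions with values in $[-1,1]$. For a continuous process $X$ define
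\[
\sv{X}=\sup_{\theta\in\Theta}\Big\|\Big(\int_0^\cdot\theta\,dX\Big)^*\Big\|_0 .
\]
This quantity satisfies the triangle inequality. We abbreviate $\int_0^\cdot b_s\,ds$ to $\int b$.

\subsection{Approximating the Target by a Drift}

Let $\cL_0$ consist of the elements of $\cL$ that vanish on some deterministic neighborhood of $0$. Let $\cX$ be the set of continuous adapted $X$ with $X_0=0$ and $\inf_{b\in\cL_0}\sv{X-\int b}=0$. It is a linear space, closed under $\sv{\cdot}$.

\begin{lemma}\label{approx}
In both cases, $\cX$ contains the target $Y$, and it contains $\int\tau\,dB$ for every $\tau\in\cL$.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $f$ be progressively measurable with integrable paths, and put
\[
b^m_t=m\int_{t-1/m}^t1_{\{s\ge1/m\}}\big((-m)\vee f_s\wedge m\big)\,ds .
\]
Then $b^m\in\cL_0$ and $\int_0^1|b^m-f|\to0$ almost surely. Hence $\int f\in\cX$.

For a continuous adapted $Z$ with $Z_0=0$, extended by zero to negative times, let $Z^\eta_t=\eta^{-1}\int_0^\eta Z_{t-x}\,dx$. This process has a continuous adapted derivative, so $\int\tau\,dZ^\eta\in\cX$ for $\tau\in\cL$. Since $Z^\eta\to Z$ uniformly, in case (i) the space $\cX$ contains every such $Z$.

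In case (ii) it suffices to show that $\int\tau\,dZ\in\cX$ whenever $Z$ satisfies (\ref{kernel}). Let $\theta\in\Theta$ and $U=\int\theta\,d(Z-Z^\eta)$. Extend $\kappa$ by zero. The covariance density of $Z-Z_{\cdot-x}$ is
\[
\kappa(u,v)-\kappa(u-x,v)-\kappa(u,v-x)+\kappa(u-x,v-x),
\]
which tends to zero in $L^1$ as $x\to0$. Together with (\ref{kernel}) and Minkowski's inequality, this gives
\[
\|U_t-U_s\|_2\le\min\{\epsilon(\eta),C|t-s|^K\},
\]
where $\epsilon(\eta)\to0$ does not depend on $\theta$. By dyadic chaining,
\[
\|U^*\|_2\le\sum_{k\ge0}2^{k/2}\min\{\epsilon(\eta),C2^{-kK}\},
\]
and the right side tends to zero because $K>\frac12$. Integration by parts gives $(\int\tau\,dU)^*\le2|\tau|_{\cL}U^*$. Thus $\sv{\int\tau\,dZ-\int\tau\,dZ^\eta}\to0$. \hfill$\Box$

\subsection{Producing a Drift from Recent Returns}

Put
\[
c_H=e^{-1/2}(2^{2H-1}-1),\qquad\beta=\min(1-H,\tfrac12).
\]
The assumption $H\ne\frac12$ means that $c_H\ne0$. For $0<\delta\le\frac14$ define
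\[
\xi_x=\delta^{-H}(B_x-B_{x-\delta}),\qquad v^\delta_t=\frac{\delta^{-H}}{c_H}\int_{t-\delta}^t\sin\xi_x\,dx\quad(t\ge2\delta),
\]
and set $v^\delta_t=0$ for $t<2\delta$. This process is adapted and of size $\delta^{1-H}$. The next lemma shows that $v^\delta\,dB$ is nevertheless close to $dt$.

\begin{lemma}\label{block}
Let $a\in\cL$ vanish on $[0,2\delta]$, with $|a|_{\cL}\le\alpha$. Put $u=av^\delta$ and $R=\int u\,dB-\int a$. Then
\begin{gather}
u^*\le|c_H|^{-1}\alpha\delta^{1-H},\qquad\Lip(u)\le3|c_H|^{-1}\alpha\delta^{-H},\label{size}\\
\|R_t-R_s\|_2\le C\alpha\,\delta^\beta(t-s)^{1-\beta}\qquad\text{if }t-s\ge\delta,\label{Rinc}\\
\sv{R}\le C\alpha\,\delta^{\beta/2},\label{Rsv}
\end{gather}
where $C$ depends only on $H$.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
The bounds (\ref{size}) are immediate. Fix $\theta\in\Theta$. Let $\rho_t=0$ for $t\le2\delta$, and let
\[
\rho_t=\int_{2\delta}^t\theta v^\delta\,dB-\int_{2\delta}^t\theta_x\,dx\qquad(t\ge2\delta).
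\]
For $2\delta\le s<t$, Fubini's theorem gives
\begin{equation}\label{fub}
\int_s^t\theta v^\delta\,dB=\frac1{c_H}\int_{s-\delta}^t\zeta_x\sin\xi_x\,dx,\qquad
\zeta_x=\delta^{-H}\int_{[x,x+\delta]\cap[s,t]}\theta\,dB .
\end{equation}
The increments of $\int\theta\,dB$ have variances no larger than those of $B$. This is trivial in case (i) and follows from (\ref{cov}) in case (ii). In particular $\|\zeta_x\|_2\le1$.

We first compute the mean of (\ref{fub}). We have
\[
\EE\{\xi_x(B_{x+y\delta}-B_x)\}=\delta^H\gamma(y),\qquad\gamma(y)=\tfrac12\big((1+y)^{2H}-1-y^{2H}\big).
\]
Gaussian integration by parts yields
\[
\EE\{\zeta_x\sin\xi_x\}=e^{-1/2}\,\EE\{\zeta_x\xi_x\}=e^{-1/2}\int_0^1(\theta1_{[s,t]})(x+y\delta)\,\gamma'(y)\,dy .
\]
The integral of this over $x$ is $e^{-1/2}\gamma(1)\int_s^t\theta=c_H\int_s^t\theta$. So $\rho_t-\rho_s$ is centered.

Next we bound the variance. If $|x-x'|\ge3\delta$, then by (\ref{cov}) each covariance between a component of $(\zeta_x,\xi_x)$ and a component of $(\zeta_{x'},\xi_{x'})$ is at most $C(|x-x'|/\delta)^{2H-2}$ in absolute value. Otherwise it is at most $1$. Lemma \ref{gauss} gives
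\[
|\mathrm{Cov}(\zeta_x\sin\xi_x,\zeta_{x'}\sin\xi_{x'})|\le C(1+|x-x'|/\delta)^{2H-2}.
\]
Let $h=\max(t-s,\delta)$. The integral of the right side over $[s-\delta,t]^2$ is at most $C\delta^{2-2H}h^{2H}$ if $H>\frac12$, and at most $C\delta h$ if $H<\frac12$. Therefore, for all $0\le s<t\le1$,
\begin{equation}\label{rho}
\|\rho_t-\rho_s\|_2\le C\delta^\beta\max(t-s,\delta)^{1-\beta}.
\end{equation}

To bound $\rho^*$, divide $[2\delta,1]$ into at most $2/\eta$ intervals of length at most $\eta=\sqrt\delta$. In (\ref{fub}), $|\zeta_x|$ is at most $\delta^{-H}$ times the oscillation of $\int\theta\,dB$ on $[x,x+\delta]\cap[0,1]$, whatever $s$ and $t$ are. So the oscillation of $\rho$ on each interval of the division has $L^2$ norm at most $C\eta$, and the largest of these oscillations has $L^2$ norm at most $C\eta^{1/2}$. By (\ref{rho}), the sum of the absolute increments of $\rho$ over the intervals has $L^2$ norm at most $C(\delta/\eta)^\beta$. Hence
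\begin{equation}\label{rhosup}
\|\rho^*\|_2\le C\delta^{1/4}+C\delta^{\beta/2}\le C\delta^{\beta/2}.
\end{equation}
Finally,
\[
\int_s^t\theta\,dR=\int_s^ta\,d\rho=a_t(\rho_t-\rho_s)-\int_s^t(\rho_x-\rho_s)\,a'_x\,dx .
\]
Now (\ref{rho}) with $\theta=1$ gives (\ref{Rinc}), and (\ref{rhosup}) gives (\ref{Rsv}). \hfill$\Box$

\subsection{Construction and Convergence of the Riemann Sums}

Under the constraint (\ref{mod}), a single scale may be able to carry only a small drift. Condition (\ref{div}) says that the total capacity of the dyadic scales is infinite. We therefore share each required drift among many scales. The sharing is also what makes the Riemann sums converge. A step of length $h$ collects the drift carried by the scales well above $h$, and misses the drift carried by those well below $h$. The scales comparable to $h$, on which its behavior is uncertain, carry almost nothing.

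\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{rep}:}}

\emph{Step 1: the construction.} By Lemma \ref{amp}, applied to $|c_H|w/3$, there are numbers $\alpha_k\in[0,1]$, $k\ge2$, with
\begin{equation}\label{alpha}
\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\frac3{|c_H|}\sum_k\alpha_k\delta_k^{-H}\min(h,\delta_k)\le w(h).
\end{equation}
Start from $X^0=Y-\int g\,dB$, which lies in $\cX$ by Lemma \ref{approx}. Given $X^{n-1}\in\cX$, choose $b^n\in\cL_0$ with $\sv{X^{n-1}-\int b^n}\le2^{-n}$. Then choose a finite block $J_n$ of integers $k\ge2$, to the right of all earlier blocks, such that
\[
b^n=0\text{ on }[0,2\delta_k]\text{ for }k\in J_n,\qquad
\sum_{k\in J_n}C\delta_k^{\beta/2}\le2^{-n},\qquad
\sum_{k\in J_n}\alpha_k>|b^n|_{\cL},
\]
where $C$ is the constant in (\ref{Rsv}). The first two conditions hold if the block starts late enough, and the third if it is long enough. For $k\in J_n$ put
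\[
\lambda_k=\frac{\alpha_k}{\sum_{i\in J_n}\alpha_i},\qquad a^k=\lambda_kb^n,\qquad u^k=a^kv^{\delta_k},\qquad R^k=\int u^k\,dB-\int a^k .
\]
Then $|a^k|_{\cL}\le\alpha_k$, so Lemma \ref{block} applies. Define
\[
X^n=X^{n-1}-\sum_{k\in J_n}\int u^k\,dB=\Big(X^{n-1}-\int b^n\Big)-\sum_{k\in J_n}R^k .
\]
The first expression shows that $X^n\in\cX$, so the induction continues. The second shows that $\sv{X^n}\le2^{1-n}$. Consequently
\begin{equation}\label{bn}
\sv{{\textstyle\int} b^n}\le5\cdot2^{-n}\qquad(n\ge1).
\end{equation}
For indices $k$ outside the blocks, let $a^k=u^k=R^k=0$. Set
\[
\sigma=g+\sum_ku^k .
\]
By (\ref{size}) the series converges uniformly, and (\ref{size}) and (\ref{alpha}) give (\ref{mod}). By (\ref{bn}) and (\ref{Rsv}), the sums $\sum_n(\int b^n)^*$ and $\sum_k(R^k)^*$ are almost surely finite. Since $\sv{X^n}\to0$, we obtain
\begin{equation}\label{series}
Y=\int g\,dB+\sum_n\int b^n+\sum_kR^k .
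\end{equation}

\emph{Step 2: a single step of a Riemann sum.} The drift carried by the scales not exceeding $h$ is
\[
D^h=\sum_n\mu_n(h)\int b^n,\qquad\mu_n(h)=\sum_{k\in J_n,\ \delta_k\le h}\lambda_k\in[0,1].
\]
For each $n$ we have $\mu_n(h)=0$ when $h$ is small. Equation (\ref{series}) can be written as
\[
Y=\int g\,dB+\sum_{\delta_k>h}\int u^k\,dB+\sum_{\delta_k\le h}R^k+D^h .
\]
Hence, when $t-s=h$,
\begin{equation}\label{local}
r(s,t)=D^h_t-D^h_s+E(s,t),
\end{equation}
where
\begin{align*}
E(s,t)={}&\int_s^t(g_x-g_s)\,dB_x+\sum_{\delta_k>h}\int_s^t(u^k_x-u^k_s)\,dB_x\\
&+\sum_{\delta_k\le h}\big(R^k_t-R^k_s-u^k_s(B_t-B_s)\big).
\end{align*}
Apply (\ref{lip}) and (\ref{size}) to the first line. Apply (\ref{Rinc}), (\ref{size}) and $\beta\le1-H$ to the second. The result is
\begin{equation}\label{E}
\|E(s,t)\|_2\le h\,e(h),\qquad
e(h)=C\Big(h^H+\sum_{\delta_k>h}\alpha_k\Big(\frac h{\delta_k}\Big)^H+\sum_{\delta_k\le h}\alpha_k\Big(\frac{\delta_k}h\Big)^\beta\Big).
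\end{equation}
The weights decay geometrically away from $k=\log_2(1/h)$, and $\alpha_k\to0$. Therefore $e(h)\to0$ as $h\to0$.

\emph{Step 3: summation.} Let $\pi=(t_i)$ be a deterministic partition with steps $h_i>0$, equidistant in case (i). Put $\theta_n=\mu_n(h_i)$ on $(t_i,t_{i+1}]$. In both cases $\theta_n\in\Theta$. Summing (\ref{local}) gives
\[
Y_{t_m}-I^\pi_{t_m}=\sum_n\int_0^{t_m}\theta_n(x)\,b^n_x\,dx+\sum_{i<m}E(t_i,t_{i+1}).
\]
By (\ref{bn}) and (\ref{E}),
\[
\Big\|\max_m|Y_{t_m}-I^\pi_{t_m}|\Big\|_0\le\sum_{n:\ \mu_n(|\pi|)>0}5\cdot2^{-n}+\sup_{h\le|\pi|}e(h),
\]
which tends to zero with $|\pi|$. Between partition points the additional error is $r(t_m,t)$, and this tends to zero uniformly by continuity. This proves convergence in the sense (E) in case (i), and in the sense (D) in case (ii).

It remains to prove (\ref{forward}). By (\ref{local}), for $t\le1-h$ the integral in (\ref{forward}), divided by $h$, differs from $h^{-1}\int_0^t(Y_{s+h}-Y_s)\,ds$ by at most
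\[
2(D^h)^*+\frac1h\int_0^{1-h}|E(s,s+h)|\,ds .
\]
This tends to zero in probability by (\ref{bn}) and (\ref{E}). The averaged increments of $Y$ converge uniformly to $Y_t$. The interval $[1-h,1]$ contributes at most $\sigma^*$ times the oscillation of $B$ on it. \hfill$\Box$

\section{Robustness of the Scale Spectrum under a Dini Condition}

Let $\psi$ be a bounded function supported in $[0,A]$, with $\int\psi=0$ and $\int\psi^2>0$. For large negative $j$, let $N_j$ be the number of integers $k\ge0$ with $(k+A)2^j\le1$. Following \cite{bps}, the detail coefficients and the scale spectrum of $Y$ are
\[
d_j(k)=2^{-j/2}\int\psi(2^{-j}t-k)\,Y_t\,dt,\qquad S_j=\frac1{N_j}\sum_{k=0}^{N_j-1}d_j(k)^2 .
\]
Let $c_\psi(H)>0$ be the variance of $\int\psi(x)B^H_x\,dx$ for an fBm on $[0,A]$.

The uniform modulus of fBm contains a factor $\sqrt{\log(1/h)}$, so inserting it into Young's criterion would leave a gap next to (\ref{div}). The gap disappears if the oscillations of $B$ are averaged over time.

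\begin{theorem}\label{dini}
Let $H\in(0,1)$, and let $w$ be a modulus with $\int_0^1w(h)h^{H-2}dh<\infty$. On an event of probability one, the following holds simultaneously for all $\sigma\in C^w$. The sums $I^\pi$ converge uniformly to a continuous function $Y$ as the mesh tends to zero, whatever the partitions, and
\[
\lim_{j\to-\infty}2^{-j(2H+1)}S_j=c_\psi(H)\int_0^1\sigma_t^2\,dt .
\]
In particular $\log_2(S_{j+1}/S_j)\to2H+1$ unless $\sigma$ vanishes identically.
\end{theorem}

\noindent\emph{\textbf{Proof:}}
Let $O_\delta(x)$ be the oscillation of $B$ on $[x-\delta,x+\delta]\cap[0,1]$. We claim that if $|f|\le1$ and $\Lip(f)\le1/\delta$, then for all $s<t$,
\begin{equation}\label{avg}
\Big|\int_s^t(f_x-f_s)\,dB_x\Big|\le\frac5\delta\int_s^tO_\delta(x)\,dx .
\end{equation}
For $t-s\le\delta$ this follows from (\ref{lip}). Otherwise, cut $[s,t]$ into pieces $[s',t']$ with lengths in $[\delta/2,\delta]$. On each piece use (\ref{lip}) together with
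\[
|f_{s'}-f_s|\,|B_{t'}-B_{s'}|\le\frac4\delta\int_{s'}^{t'}O_\delta(x)\,dx .
\]

Put $\Phi_k=w(\delta_k)\delta_k^{-1}O_{\delta_k}$ and $\Phi=\sum_{k\ge0}\Phi_k$. For every $x$,
\[
\|\Phi(x)\|_2\le C\sum_kw(\delta_k)\delta_k^{H-1}<\infty .
\]
So $\Phi\in L^2[0,1]$ almost surely. Fix such a path, and let $\sigma\in C^w$ have constant $L$. Taking differences of successive dyadic linear interpolations, write $\sigma=\sigma_0+\sum_{k\ge0}f^k$, where
\[
f^k_0=0,\qquad|f^k|\le Lw(\delta_k),\qquad\Lip(f^k)\le Lw(\delta_k)/\delta_k .
\]
By (\ref{avg}), the series $Y=\sigma_0B+\sum_k\int f^k\,dB$ converges uniformly, and
\begin{equation}\label{rPhi}
|r(s,t)|\le5L\int_s^t\Phi(x)\,dx .
\end{equation}
The contribution of $f^k$ to $(Y-I^\pi)^*$ is at most $5L\int_0^1\Phi_k$ by (\ref{avg}), and it tends to zero with the mesh by (\ref{lip}). Dominated convergence in $k$ proves the first assertion.

With $h=2^j$ we have $h^{-H-1/2}d_j(k)=\sigma_{kh}z_{j,k}+e_{j,k}$, where
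\[
z_{j,k}=h^{-H}\int\psi(x)(B_{(k+x)h}-B_{kh})\,dx,\qquad
e_{j,k}=h^{-H}\int\psi(x)\,r(kh,(k+x)h)\,dx .
\]
By (\ref{rPhi}) and the Cauchy--Schwarz inequality,
\[
h\sum_ke_{j,k}^2\le CL^2h^{2-2H}\int_0^1\Phi^2\to0 .
\]
The $z_{j,k}$ are centered Gaussian with variance $c_\psi(H)$. By (\ref{cov}), their covariance at lag $m$ is $O(m^{2H-2})$, uniformly in $j$. Thus the variance of $h\sum_{kh\le t}z_{j,k}^2$ is bounded by a constant times a positive power of $h$. By the Borel--Cantelli lemma, these sums converge almost surely to $c_\psi(H)t$ for all rational $t\in[0,1]$. On that event $h\sum_k\sigma_{kh}^2z_{j,k}^2\to c_\psi(H)\int\sigma^2$ for every continuous $\sigma$. Since $hN_j\to1$, the theorem follows. \hfill$\Box$

\section{Robustness without Regularity}

We now drop every quantitative assumption on $\sigma$, and ask what follows from the existence of the integral alone. Write $\Delta^n_iY=Y_{(i+1)/n}-Y_{i/n}$.

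\begin{theorem}\label{stop}
Let $\sigma$ be continuous and adapted.

(i) Suppose that $Y=\int\sigma\,dB$ in the sense (S), or that $H\le\frac12$ and $Y=\int\sigma\,dB$ in the sense (D). Then
\begin{equation}\label{first}
n^{H-1}\sum_{i=0}^{n-1}|\Delta^n_iY|\to\sqrt{2/\pi}\int_0^1|\sigma_t|\,dt\qquad\text{in probability}.
\end{equation}

(ii) If $H>\frac12$ and $Y=\int\sigma\,dB$ in the sense (D), then $\sum_i(\Delta^n_iY)^2\to0$ in probability.
\end{theorem}

Note that (\ref{first}) concerns first absolute moments. We do not claim the corresponding statement for the quadratic spectrum $S_j$ in this generality.

\subsection{Trading on the Discretization Error}

A \emph{strategy} consists of a stopping time partition $(T_i)_{i\le m}$ and $\cF_{T_i}$-measurable positions $\theta_i\in\{-1,0,1\}$. Its running gain is
\[
G_i=\sum_{p<i}\theta_p\,r(T_p,T_{p+1}),
\]
and its gain is $G=G_m$. It has \emph{width} at most $h$ if $T_{i+1}-T_i\le h$ whenever $\theta_i\ne0$.

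\begin{lemma}\label{small}
Under (S), both $G$ and $\sum_i\theta_i^2\,r(T_i,T_{i+1})^2$ tend to zero in probability as $h\to0$, uniformly over strategies of width at most $h$. Under (D), the same is true for deterministic strategies.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $\epsilon(h)$ be the supremum of $\|Y_1-I^\pi_1\|_0$ over the admissible partitions with $|\pi|\le h$. Then $\epsilon(h)\to0$. Suppose first that $\theta_i\in\{0,1\}$, and let $M\ge1/h$ be an integer. If the grid point $p/M$ lies in an interval $(T_i,T_{i+1})$ with $\theta_i=1$, move it to $T_{i+1}$. Otherwise leave it in place. The resulting times are stopping times. Together with the $T_i$, and arranged in increasing order, they form an admissible partition $\pi$ with $|\pi|\le h$.

The difference $Y_1-I^\pi_1-G$ is the sum of the increments of $Y-I^\pi$ over the intervals $[T_i,T_{i+1}]$ with $\theta_i=0$. Let $I^M$ be the Riemann sum on the grid $(p/M)$. On each of these intervals, the increments of $I^\pi$ and $I^M$ differ only through the first step, by a quantity that tends to zero as $M\to\infty$. There are at most $m$ such intervals, and $I^M\to Y$. Letting $M\to\infty$ gives $\|G\|_0\le\epsilon(h)$. For signed positions we get $\|G\|_0\le2\epsilon(h)$.

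For independent symmetric signs $\varepsilon_i$ and real $x_i$, the Paley--Zygmund inequality shows that $(\sum\varepsilon_ix_i)^2\ge\frac12\sum x_i^2$ with probability at least $\frac1{12}$. Each fixed choice of signs turns $(\theta_i)$ into another strategy of the same width. Averaging over the signs,
\[
\PP\Big\{\sum_i\theta_i^2\,r(T_i,T_{i+1})^2>2x^2\Big\}\le\frac{24\,\epsilon(h)}x,\qquad0<x\le1 . \eqno\Box
\]

The next lemma turns a bound in probability for each strategy into an almost sure bound for a whole sequence of them. The reason is that a trader can watch all the strategies and adopt the first one that looks promising.

\begin{lemma}\label{many}
Under (S), the gains $G^1,G^2,\dots$ of any sequence of strategies satisfy $\sup_lG^l/l<\infty$ almost surely.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $r^*=\sup_{s\le t}|r(s,t)|$. Inserting the grid points $p/M$ into a strategy, without changing its positions, reduces its width to at most $1/M$. It changes the gain by at most $3Mr^*$. By Lemma \ref{small}, the set of all gains is therefore bounded in probability. A strategy can be stopped when its running gain first exceeds $\lambda$. Hence
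\[
q(\lambda)=\sup\PP\{\max_iG_i>\lambda\}\to0\qquad(\lambda\to\infty),
\]
where the supremum is over all strategies.

Fix $\lambda$, and define
\[
A^l_i=\Big\{\PP\big\{\max_{p\ge i}(G^l_p-G^l_i)>\lambda\,\big|\,\cF_{T^l_i}\big\}>\tfrac12\Big\}.
\]
Consider finitely many pairs $(l,i)$. Among those for which $A^l_i$ occurs, select the pair with the smallest $T^l_i$, breaking ties in a fixed order. The event that $(l,i)$ is selected belongs to $\cF_{T^l_i}$. We thus obtain a strategy by holding no position until the selected time, and following strategy $l$ from then on. Its running gain exceeds $\lambda$ with probability at least half that of the union of the $A^l_i$ considered. Increasing the finite set of pairs gives
\[
\PP\Big(\bigcup_{l,i}A^l_i\Big)\le2q(\lambda).
\]
So the event $\Omega_\lambda=\{r^*\le\lambda\}\setminus\bigcup_{l,i}A^l_i$ has probability tending to $1$ as $\lambda\to\infty$.

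Now fix $l$. Let $i_0=0$, and let $i_{n+1}$ be the first $p>i_n$ with $G^l_p-G^l_{i_n}>\lambda$, or $\infty$ if there is none. On $\{i_n=i\}\setminus A^l_i$, the conditional probability of $\{i_{n+1}<\infty\}$ given $\cF_{T^l_i}$ is at most $\frac12$. By induction, the probability that $i_n<\infty$ while none of $A^l_{i_0},\dots,A^l_{i_{n-1}}$ occurs is at most $2^{-n}$. On $\Omega_\lambda$ each of these rounds adds at most $2\lambda$ to the gain. Hence
\[
\PP(\Omega_\lambda\cap\{G^l>2\lambda l\})\le2^{-l},
\]
and the Borel--Cantelli lemma finishes the proof. \hfill$\Box$

\subsection{Counting Level Crossings}

Let $V_n(Y)$ be the supremum of $\sum_i|Y_{t_{i+1}}-Y_{t_i}|$ over all partitions of $[0,1]$ into $n$ intervals. For $H>\frac12$, Lemma \ref{varB} shows that $\Xi=\sup_nn^{H-1}V_n(B)$ is almost surely finite.

\begin{lemma}\label{cross}
Let $H>\frac12$, and let $Y=\int\sigma\,dB$ in the sense (S). Then almost surely
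\[
\limsup_{n\to\infty}n^{H-1}V_n(Y)\le C\,\Xi\,\sigma^*,
\]
where $C$ depends only on $H$.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $\pi_l$ consist of the stopping times
\[
T^l_0=0,\qquad T^l_{i+1}=1\wedge\inf\{t>T^l_i:|Y_t-Y_{T^l_i}|=2^{-l}\}.
\]
Then $\pi_{l+1}$ refines $\pi_l$. Let $n_l$ be the number of nondegenerate intervals of $\pi_l$, which is finite. Let $Q_l$ be the sum of the squared increments of $Y$ over them. Clearly $n_l\le4^lQ_l+1$.

We first show that $Q_l\to0$ in probability. The intervals longer than $h$ contribute at most $4^{-l}/h$. The others contribute at most
\[
2\sum_ir\big(T^l_i,\,T^l_{i+1}\wedge(T^l_i+h)\big)^2+2(\sigma^*)^2[B]_\gamma^2\,h^{2\gamma-1},
\]
where $\frac12<\gamma<H$ and $[B]_\gamma$ is the H\"older seminorm. By Lemma \ref{small}, applied to the partial sums, this tends to zero in probability as $h\to0$, uniformly in $l$. The claim follows, and so $\liminf_lQ_l=0$ almost surely.

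For a nondegenerate interval $[S,T]$ of $\pi_{l+1}$, let $S'$ be the last point of $\pi_l$ with $S'\le S$. Then $\theta_S=2^{l+1}(Y_S-Y_{S'})$ is $\cF_S$-measurable and takes values in $\{-1,0,1\}$. Expanding the squares,
\[
Q_l-Q_{l+1}=2^{-l}\sum_{[S,T]}\theta_S(Y_T-Y_S)\le2^{-l}\big(G^l+\Xi\sigma^*n_{l+1}^{1-H}\big),
\]
where $G^l=\sum_{[S,T]}\theta_S\,r(S,T)$. Stop this sum after a deterministic number of terms, so large that it is unchanged with probability at least $1-2^{-l}$. Lemma \ref{many} and the Borel--Cantelli lemma then show that $\sup_lG^l/l<\infty$. Using $n_{l+1}\le4^{l+1}Q_{l+1}+1$, we obtain almost surely
\[
Q_l\le Q_{l+1}+e_l+x_lQ_{l+1}^{1-H},\qquad0\le e_l=O(l2^{-l}),\qquad x_l=2\,\Xi\sigma^*2^{-l(2H-1)} .
\]

Fix $m$, and put $P_l=Q_l+\sum_{m\le p<l}e_p$ for $l\ge m$. Then $P_l\le P_{l+1}+x_lP_{l+1}^{1-H}$. By concavity of $y\mapsto y^H$, this implies $P_l^H\le P_{l+1}^H+x_l$. Sum over $l$, and pass to the limit along a subsequence on which $Q_l\to0$. This gives
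\[
Q_m^H\le\Big(\sum_{l\ge m}e_l\Big)^H+\sum_{l\ge m}x_l .
\]
The first term is $o(2^{-m(2H-1)})$, because $H>2H-1$. It follows that
\[
\limsup_{m\to\infty}2^{-m}n_m^H\le C_0\,\Xi\sigma^*,
\]
with $C_0$ depending only on $H$.

The path $Y$ is within $2^{-m}$ of a step function of total variation at most $2^{-m}n_m$. Hence $V_n(Y)\le2^{-m}(n_m+2n)$. Take any $\Lambda>C_0\Xi\sigma^*$, and choose $m$ with $\Lambda n^{-H}\le2^{-m}<2\Lambda n^{-H}$. For large $n$ we have $n_m\le(\Lambda2^m)^{1/H}\le n$, so that $V_n(Y)\le6\Lambda n^{1-H}$. \hfill$\Box$

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{stop}:}}
Put $r_i=r(i/n,(i+1)/n)$. Under (D), Lemma \ref{small} gives $\sum_ir_i^2\to0$ in probability. Since $\EE\{\sum_i(\Delta^n_iB)^2\}=n^{1-2H}$, part (ii) follows.

By self-similarity and the ergodic theorem for fractional Gaussian noise, $n^{H-1}\sum_{i<nt}|\Delta^n_iB|\to\sqrt{2/\pi}\,t$ in probability for each $t$. As $\sigma$ is continuous, $n^{H-1}\sum_i|\sigma_{i/n}\Delta^n_iB|$ converges in probability to the right side of (\ref{first}). It therefore suffices to prove that $n^{H-1}\sum_i|r_i|\to0$. For $H\le\frac12$ this follows from $\sum_i|r_i|\le(n\sum_ir_i^2)^{1/2}$.

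Let $H>\frac12$ and assume (S). The process $\sigma^\eta_t=\eta^{-1}\int_{t-\eta}^t\sigma_{s\vee0}\,ds$ is adapted and has Lipschitz paths. By (\ref{lip}), its pathwise integral $Y^\eta$ is also an integral in the sense (S). We have
\[
\sum_i|r_i|\le V_n(Y-Y^\eta)+\sum_i|\Delta^n_iY^\eta-\sigma^\eta_{i/n}\Delta^n_iB|+(\sigma-\sigma^\eta)^*\,V_n(B).
\]
The middle term tends to zero by (\ref{lip}). Lemma \ref{cross}, applied to $\sigma-\sigma^\eta$, gives
\[
\limsup_nn^{H-1}\sum_i|r_i|\le(C+1)\,\Xi\,(\sigma-\sigma^\eta)^*\qquad\text{almost surely}.
\]
Now let $\eta\to0$ along a sequence. \hfill$\Box$

\begin{remark}\label{fixed}\rm
Suppose that convergence to the continuous process $Y$ is required only at each fixed time. Theorem \ref{rep} is then a fortiori true. Theorem \ref{stop} uses the hypothesis only through Lemma \ref{small}, whose proof under (D) involves only fixed times. Under (S), that proof also needs $I^M\to Y$ uniformly in probability, and this is automatic. Indeed, let $T$ be the first time at which $|I^M-I^{M'}|=\varepsilon$, or $1$ if there is none. Follow the first grid up to $T$ and the second afterwards. The resulting sum at time $1$ is $I^M_T-I^{M'}_T+I^{M'}_1+o(1)$. Hence $I^M_T-I^{M'}_T\to0$ in probability, and $(I^M)$ is uniformly Cauchy in probability.
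\end{remark}

\subsection{The Possible Pairs of Hurst Parameters}

\noindent\emph{\textbf{Proof of Theorem \ref{main}:}}
If $K=H$, take $\sigma=1$. For the other cases we use the Molchan--Golosov representation (see \cite{nvv}). It states that an fBm generates the same filtration as a standard Brownian motion $W$, and that for each $K\in(0,1)$ there is a deterministic kernel $z_K$ for which $\int_0^tz_K(t,s)\,dW_s$ is an fBm with parameter $K$. Take this adapted process as the target in Theorem \ref{rep}, with $g=1$. Take any modulus satisfying (\ref{div}), rescaled so that $w(1)<1$. This proves all the existence assertions.

Conversely, suppose that $Y$ is an fBm with parameter $K$. Then $n^{K-1}\sum_i|\Delta^n_iY|\to\sqrt{2/\pi}$ in probability, so (\ref{first}) forces $K=H$. This settles (S), and also (D) when $H\le\frac12$. It settles (E) when $H=\frac12$ as well, because the It\^o integral of a continuous adapted process exists in the sense (S) (\cite{protter}, Chapter II, Theorem 21). Under (D) with $H>\frac12$, Theorem \ref{stop}(ii) shows that $Y$ has zero quadratic variation, so $K>\frac12$.

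Finally, suppose that (\ref{div}) fails and that $\sigma$ has paths in $C^w$. Apply Theorem \ref{dini} to $Y=\int\sigma\,dB^H$, and also to $Y$ regarded as the integral of $1$ against an fBm with parameter $K$. The two limits of $\log_2(S_{j+1}/S_j)$ must agree, so $K=H$. \hfill$\Box$

\section{Conclusion}

In the model (\ref{model}), the division of roles between the volatility and the fractional noise rests on a real assumption. Suppose that the integral is defined along deterministic partitions. A log price that is exactly an fBm with parameter $0.6$ can then be driven by an fBm with any parameter in $(\frac12,1)$, using a nonanticipating volatility that stays within one percent of a constant. With the forward integral, even the Black--Scholes log price is an instance of (\ref{model}) for every $H$. The scale spectrum still measures the roughness of the log price correctly in these examples, but it does not identify the noise behind it.

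Either of two conditions restores the usual interpretation. One is the Dini condition of Theorem \ref{dini}, which is the exact requirement on a modulus of continuity. The other is that the Riemann sums converge when the sampling times are stopping times, in which case continuity of the volatility suffices.

\appendix
\section{Appendix}

\subsection{Sharing a Modulus among Dyadic Scales}

\begin{lemma}\label{amp}
If the modulus $w$ satisfies (\ref{div}), there are $\alpha_k\in[0,1]$, $k\ge2$, with $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\delta_k^{-H}\min(h,\delta_k)\le w(h)$ for $0\le h\le1$.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $w'$ be the right derivative, and put $m_k=w'(\delta_k)-w'(\delta_{k-1})\ge0$ for $k\ge2$. Since $w'$ is nonnegative and nonincreasing,
\[
\sum_km_k1_{\{h<\delta_k\}}\le w'(h)\le w'(\tfrac12)+\sum_km_k1_{\{h<2\delta_k\}},\qquad0<h<1 .
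\]
Integrating,
\[
\sum_km_k\min(h,\delta_k)\le w(h)\le w'(\tfrac12)h+\sum_km_k\min(h,2\delta_k).
\]
We have $\int_0^1\min(h,2\delta)h^{H-2}dh\le C\delta^H$. So the right inequality and (\ref{div}) give $\sum_km_k\delta_k^H=\infty$. Put $y_k=\min(1,m_k\delta_k^H)$ and $\alpha_k=y_k/(1+y_2+\dots+y_k)$. Since $\sum_ky_k=\infty$, we have $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$ by the Abel--Dini theorem. The left inequality gives the last assertion. \hfill$\Box$

\subsection{Two Gaussian Estimates}

\begin{lemma}\label{gauss}
Let $U=(U_1,U_2)$ and $U'=(U'_1,U'_2)$ be jointly Gaussian and centered, with all variances at most $1$. Then
\[
|\mathrm{Cov}(U_1\sin U_2,\,U'_1\sin U'_2)|\le\sum_{a,b}|\EE\{U_aU'_b\}| .
\]
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $F(x,y)=x\sin y$. For $\lambda\in[0,1]$, let $\EE_\lambda$ refer to the Gaussian law with the same two marginals and with the cross covariances multiplied by $\lambda$. The Gaussian interpolation formula gives
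\[
\frac d{d\lambda}\EE_\lambda\{F(U)F(U')\}=\sum_{a,b}\EE\{U_aU'_b\}\,\EE_\lambda\{\partial_aF(U)\,\partial_bF(U')\}.
\]
Each partial derivative has $L^2$ norm at most $1$. Integrate over $\lambda$. \hfill$\Box$

\begin{lemma}\label{varB}
If $H>\frac12$, then $\sup_nn^{H-1}V_n(B)<\infty$ almost surely.
\end{lemma}

\noindent\emph{\textbf{Proof:}}
Let $q_k$ be the sum of the squared increments of $B$ over the dyadic intervals of length $\delta_k$. The variable $2^{k(2H-1)}q_k$ has mean $1$, and by (\ref{cov}) its variance decays geometrically in $k$. So $q_k\le\Gamma^22^{k(1-2H)}$ for all $k$, with a finite random $\Gamma$. Every interval is exhausted by its maximal dyadic subintervals, of which at most two have any given length. For a partition into $n$ intervals, at most $\min(2n,2^k)$ dyadic intervals of length $\delta_k$ occur, and they are distinct. By continuity of $B$ and the Cauchy--Schwarz inequality,
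\[
V_n(B)\le\Gamma\sum_{k\ge0}\min(2n,2^k)^{1/2}\,2^{k(1/2-H)}\le C\,\Gamma\,n^{1-H}. \eqno\Box
\]

\begin{thebibliography}{99}
\bibitem{bps} BAYRAKTAR, E., H. V. POOR and K. R. SIRCAR (2004): Estimating the Fractal Dimension of the S\&P 500 Index using Wavelet Analysis, \emph{International Journal of Theoretical and Applied Finance}, 7, 615-643; arXiv:math/0703834.
\bibitem{bender} BENDER, C. (2005): The Restriction of the Fractional It\^o Integral to Adapted Integrands is Injective, \emph{Stochastics and Dynamics}, 5, 37-43.
\bibitem{cher} CHERIDITO, P. (2003): Arbitrage in Fractional Brownian Motion Models, \emph{Finance and Stochastics}, 7, 533-553.
\bibitem{cnw} CORCUERA, J. M., D. NUALART and J. H. C. WOERNER (2006): Power Variation of Some Integral Fractional Processes, \emph{Bernoulli}, 12, 713-735.
\bibitem{cor} DA COSTA, P. H., A. OHASHI and F. RUSSO (2025): Forward Stochastic Integration for Adapted Processes w.r.t. Riemann-Liouville Fractional Brownian Motion, arXiv:2512.12864.
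\bibitem{dudley} DUDLEY, R. M. (1977): Wiener Functionals as It\^o Integrals, \emph{Annals of Probability}, 5, 140-141.
\bibitem{jn} JOHN, F. and L. NIRENBERG (1961): On Functions of Bounded Mean Oscillation, \emph{Communications on Pure and Applied Mathematics}, 14, 415-426.
\bibitem{lw} LIU, Y. and X. WANG (2023): Power Variations and Limit Theorems for Stochastic Processes Controlled by Fractional Brownian Motions, arXiv:2309.03629.
\bibitem{mp} MATSUDA, T. and N. PERKOWSKI (2022): An Extension of the Stochastic Sewing Lemma and Applications to Fractional Stochastic Calculus, arXiv:2206.01686.
\bibitem{msv} MISHURA, Y., G. SHEVCHENKO and E. VALKEILA (2013): Random Variables as Pathwise Integrals with Respect to Fractional Brownian Motion, \emph{Stochastic Processes and their Applications}, 123, 2353-2369.
\bibitem{nash} NASH, J. (1954): $C^1$ Isometric Imbeddings, \emph{Annals of Mathematics}, 60, 383-396.
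\bibitem{nvv} NORROS, I., E. VALKEILA and J. VIRTAMO (1999): An Elementary Approach to a Girsanov Formula and Other Analytical Results on Fractional Brownian Motions, \emph{Bernoulli}, 5, 571-587.
\bibitem{protter} PROTTER, P. (1990): \emph{Stochastic Integration and Differential Equations}, Springer-Verlag, Berlin.
\bibitem{rogers} ROGERS, L. C. G. (1997): Arbitrage with Fractional Brownian Motion, \emph{Mathematical Finance}, 7, 95-105.
\bibitem{rv} RUSSO, F. and P. VALLOIS (1993): Forward, Backward and Symmetric Stochastic Integration, \emph{Probability Theory and Related Fields}, 97, 403-421.
\bibitem{ss} SHALAIKO, T. and G. SHEVCHENKO (2015): Integral Representation with Respect to Fractional Brownian Motion under a Log-H\"older Assumption, arXiv:1509.03894.
\bibitem{sv} SHEVCHENKO, G. and L. VIITASAARI (2014): Integral Representation with Adapted Continuous Integrand with Respect to Fractional Brownian Motion, arXiv:1403.2066.
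\bibitem{vovk} VOVK, V. (2008): Continuous-Time Trading and the Emergence of Volatility, \emph{Electronic Communications in Probability}, 13, 319-324.
\bibitem{yaskov} YASKOV, P. (2015): The Existence of Riemann-Stieltjes Integrals with Applications to Fractional Brownian Motion, arXiv:1511.02715.
\bibitem{young36} YOUNG, L. C. (1936): An Inequality of the H\"older Type, Connected with Stieltjes Integration, \emph{Acta Mathematica}, 67, 251-282.
\bibitem{young38} YOUNG, L. C. (1938): General Inequalities for Stieltjes Integrals and the Convergence of Fourier Series, \emph{Mathematische Annalen}, 115, 581-612.
\end{thebibliography}
\end{document}
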